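\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\he}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

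\begin{document}

\title[Wiener chaos expansion for SPDEs with polynomial drift]{The sharp convergence rate of the Wiener chaos expansion\\for SPDEs with polynomial drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For stochastic partial differential equations (SPDEs) with affine coefficients, the Wiener chaos expansion converges factorially fast in the order $K$. We show that for a dissipative polynomial drift $f$ and additive noise it converges root-exponentially, and we identify the best exponent $\rho_T$. It is the least $L^2$-norm of a control that makes the heat equation with reaction term $g(y)=\max_x \Im f(x+\ii y)$ blow up by time $T$. For every cubic drift, in particular for the stochastic Allen--Cahn equation, the error is $\exp(-(\rho_T+o(1))\sqrt K)$. This determines the order that neural networks in the chaos expansion need to reach a given accuracy. Finally, we compute $\rho_T$ for scalar equations and prove that for the $\Phi^4_1$ equation it tends to a sharp Sobolev constant as $T\to\infty$.
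\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$ and let $U$ be a flat torus. We study the Wiener chaos expansion of the stochastic reaction-diffusion equation
\begin{equation}
\tag{SPDE}\label{SPDE}
\begin{cases}
dX_t=\big(\Delta X_t+f(X_t)\big)dt+B\,dW_t, & t\in[0,T],\\
X_0=\chi_0 .
\end{cases}
\end{equation}
Here $W$ is a cylindrical Brownian motion on $H:=L^2(U)$, the operator $B$ is bounded on $H$, and $f$ is a polynomial of odd degree $p\ge3$ with negative leading coefficient. The choice $f(x)=x-x^3$ gives the stochastic Allen--Cahn equation. The precise assumptions are stated in Section~\ref{SecSetting}.

Chaos expansions separate the randomness of an SPDE from its dependence on time and space. They have long been used as a numerical method (see \cite{LMR,HLRZ}). Neufeld and Schmocker \cite{NS} proposed to learn the coefficients with neural networks, and related methods are now applied to equations with cubic drift (see \cite{Shi}). No choice of coefficients can reduce the error caused by discarding the chaoses of order larger than $K$. For affine equations this error is at most $C^{K+1}/\sqrt{(K+1)!}$ (see \cite{LMR} and the proof of \cite[Theorem~4.8]{NS}), and \cite[Remark~4.12]{NS} suggests an extension to polynomial coefficients. This leads to our question: \emph{what is the true rate in $K$ for a polynomial drift?}

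We show that the rate is not factorial, and not even exponential. The error is $\mathcal O(e^{-r\sqrt K})$ for every $r<\rho_T$ and for no $r>\rho_T$, where $\rho_T\in(0,\infty)$ is the value of a deterministic control problem. For the Allen--Cahn equation on a circle with space-time white noise, our result reads
\begin{equation*}
\lim_{K\to\infty}\frac{\log\E\big[\|X_T-\Pi_KX_T\|_H^2\big]^{1/2}}{\sqrt K}
=-\inf\left\{\|h\|_{L^2([0,T]\times U)}:
\begin{matrix}\partial_ty=\Delta y+y+y^3+h,\ y(0)=0,\\ \text{blows up by time }T\end{matrix}\right\},
\end{equation*}
where $\Pi_K$ projects onto the chaoses of order at most $K$. Note the reversed sign of the cubic term. The term that stabilizes \eqref{SPDE} produces blow-up under imaginary noise, and the cheapest such blow-up fixes the rate.

For a function of one Gaussian variable, the link between root-exponential convergence and holomorphy in a strip is due to Hille \cite{Hille}; see \cite{WZ} for sharp bounds and \cite{SZ} for several variables. For PDEs with infinitely many Gaussian parameters, parametric regularity has been used to prove upper bounds that are algebraic in the number of terms (see \cite{BCDM,DNSZ}, and \cite{ADFST} for a nonlinear SPDE). The work closest to our question is \cite{HPS}, which states a factorial bound for scalar SDEs whose coefficients have uniformly bounded derivatives of all orders.\footnote{That bound, \cite[Theorem~3.3]{HPS}, cannot hold in the stated generality. The process $X_t=2\arctan\sinh(W_t/2)$ solves $dX_t=-\frac18\sin(X_t)dt+\cos(X_t/2)dW_t$. By \eqref{EqHermite} below, factorial decay would force $\arctan\circ\sinh$ to be entire.} We know of no earlier work that determines the rate in $K$ for an equation with polynomial drift, even for $dX_t=-X_t^3dt+dW_t$.

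Our upper bound rests on an infinite-dimensional version of Hille's estimate with no loss in the exponent. The lower bound is harder. Blow-up of the complexified equation requires a finely tuned real part of the noise, whereas an $L^2$-error does not see null sets. We overcome this with an a priori bound for \emph{holomorphic families} of solutions (Proposition~\ref{PropFamily}), which shows that blow-up occurs with positive probability. Its proof adapts the rescaling arguments of Wiman--Valiron theory and of Zalcman (see \cite{Hayman,Zalcman}). To pass from a limit superior to a limit, we combine this bound with the idea behind Ostrowski's overconvergence theorem (see \cite[Section~7.4]{Titchmarsh}) and with convex invariant sets (see \cite{Weinberger,GNSY}).

\subsection{Outline}
Section~\ref{SecSetting} fixes the setting. Section~\ref{SecRates} contains the main results and their consequence for neural networks. Section~\ref{SecExamples} evaluates the exponent in two examples. The proofs are collected in Section~\ref{SecProofs}.

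\subsection{Notation}
Let $U:=(\R/\ell\mathbb Z)^m$ with $\ell>0$ and $m\in\N_0$, and let $S_t:=e^{t\Delta}$. For $m=0$ the set $U$ is a point, $H=\R$ and $\Delta=0$, so that \eqref{SPDE} is a scalar SDE. We write $\cH:=L^2([0,T]\times U)$ and $E:=C^0([0,T]\times U)$. These spaces are real, and $E_\C$ is the complexification of $E$. A norm $\|\cdot\|$ without subscript is the supremum norm. Moreover, we set
\[
(G\phi)(t):=\int_0^tS_{t-s}\phi(s)\,ds,\qquad \Gamma h:=G(Bh),\qquad W(h):=\int_0^T\langle h(t),dW_t\rangle_H .
\]
The orthonormal Hermite polynomials of the law $\mathcal N(0,1)$ are denoted by $(\he_n)_{n\in\N_0}$. Constants $C$ may change from line to line.

\section{SPDEs with polynomial drift}\label{SecSetting}

\subsection{Mild solutions}
The following conditions are in force throughout.

\begin{assumption}\label{Ass}
The initial value $\chi_0\in C^0(U)$ is deterministic, and:
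\begin{enumerate}
\item $f$ is a real polynomial with leading term $-cx^p$, where $c>0$ and $p\ge3$ is odd.
\item $B\in L(H;H)$ preserves non-negativity, and its range contains the trigonometric polynomials.
\item The stochastic convolution $Z_t:=\int_0^tS_{t-s}B\,dW_s$ has a version with paths in $E$.
\end{enumerate}
\end{assumption}

\begin{example}\label{ExB}
We may take $B=\sigma(1-\Delta)^{-\beta}$ with $\sigma>0$, $\beta\ge0$ and $4\beta>m-2$. This includes space-time white noise for $m=1$. The noise is of trace class if $4\beta>m$.
\end{example}

Put $Y_t:=S_t\chi_0+Z_t$. The mild solution of \eqref{SPDE} is the unique $X\in E$ with $X=Y+Gf(X)$. It exists and satisfies $\|X\|\le C(1+\|Y\|)$, see Lemma~\ref{LemTube}. Hence it has moments of all orders.

\subsection{Wiener chaos expansion}
Fix orthonormal bases $(e_i)$ of $H$ and $(\gamma_j)$ of $L^2([0,T])$. For a finitely supported family $\alpha=(\alpha_{i,j})$ in $\N_0$, let $\xi_\alpha:=\prod_{i,j}\he_{\alpha_{i,j}}(W(\gamma_j\otimes e_i))$ and $|\alpha|:=\sum_{i,j}\alpha_{i,j}$. These Wick polynomials are an orthonormal basis of $L^2(\Omega,\sigma(W),\PP)$. The projection $\Pi_KF:=\sum_{|\alpha|\le K}\E[F\xi_\alpha]\xi_\alpha$ does not depend on the chosen bases. We study the errors
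\[
\eps_K(t):=\E\big[\|X_t-\Pi_KX_t\|_H^2\big]^{1/2}\qquad\text{and}\qquad\bar\eps_K:=\int_0^T\eps_K(t)\,dt,
\]
both of which are non-increasing in $K$.

\section{Sharp approximation rates}\label{SecRates}

\subsection{The cost of blow-up}
Let $g:\R\to\R$ be the odd function with
\[
g(y):=\max_{x\in\R}\Im f(x+\ii y),\qquad y\ge0 .
\]
By Lemma~\ref{Lemg}, it is locally Lipschitz and $g(y)\sim c_*y^p$ as $y\to\infty$, where $c_*:=c\,\sin(\pi/(p-1))^{1-p}$. If
\begin{equation}\label{EqBinomial}
f(x)=a_0+a_1(x-x_0)-c(x-x_0)^p\qquad\text{for some }a_0,a_1,x_0\in\R,
\end{equation}
then $g(y)=a_1y+c_*y^p$. Every cubic $f$ has the form \eqref{EqBinomial}.

\begin{definition}
A non-negative $h\in\cH$ is called \emph{explosive} if the equation
\begin{equation}\label{EqControl}
\partial_ty=\Delta y+g(y)+Bh,\qquad y(0)=0,
\end{equation}
has no mild solution in $E$. The \emph{cost of blow-up} is $\rho_T:=\inf\{\|h\|_\cH: h\text{ is explosive}\}$.
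\end{definition}

We have $0<\rho_T<\infty$ (see Lemma~\ref{LemTube}), and $\rho_T$ does not depend on $\chi_0$.

\subsection{The truncation error}
We begin with the upper bound.

\begin{theorem}[Upper bound]\label{ThmUpper}
For every $r<\rho_T$ there is $C>0$ such that $\eps_K(t)\le Ce^{-r\sqrt K}$ for all $K\in\N$ and $t\in[0,T]$.
\end{theorem}

The exponent cannot be improved, even after averaging over time.

\begin{theorem}[Sharpness]\label{ThmSharp}
Let $C_{p,m}:=1+(p-1)(2m+3)$.
\begin{enumerate}
\item\label{Sharp1} It holds that
\[
-C_{p,m}\,\rho_T\le\liminf_{K\to\infty}\frac{\log\bar\eps_K}{\sqrt K}\le\limsup_{K\to\infty}\frac{\log\bar\eps_K}{\sqrt K}=-\rho_T .
\]
\item\label{Sharp2} If $f$ has the form \eqref{EqBinomial}, in particular if $f$ is cubic, then $\bar\eps_K=\exp\big(-(\rho_T+o(1))\sqrt K\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness at terminal time]\label{ThmTerminal}
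If the range of $B$ contains $W^{2,2}(U)$, then both parts of Theorem~\ref{ThmSharp} also hold with $\eps_K(T)$ in place of $\bar\eps_K$.
\end{theorem}

The proofs are given in Sections~\ref{SecUpper}--\ref{SecTerminal}.

\begin{remark}
In Example~\ref{ExB}, Theorem~\ref{ThmTerminal} applies for $\beta\le1$. This covers scalar SDEs, space-time white noise, and trace class noises in dimensions $m\le3$. We do not know whether the limit in Theorem~\ref{ThmSharp} exists for every $f$ of degree $p\ge5$.
\end{remark}

\subsection{Neural networks}
As in \cite{NS}, let $\mathcal J_{I,J,K}$ consist of all $\alpha$ with $|\alpha|\le K$ that are supported in $\{i\le I,\,j\le J\}$. Let $\mathcal{NN}$ be the set of single-hidden-layer networks on $[0,\ell]^m$ with a fixed continuous non-polynomial activation function. For $\epsilon>0$, let $K(\epsilon)$ be the least $K$ for which there are $I,J\in\N$ and $(\varphi_\alpha)\subseteq\mathcal{NN}$ with
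\begin{equation}\label{EqNN}
\E\bigg[\Big\|X_T-\sum_{\alpha\in\mathcal J_{I,J,K}}\varphi_\alpha\xi_\alpha\Big\|_H^2\bigg]^{1/2}<\epsilon .
\end{equation}

\begin{corollary}\label{CorNN}
Let the range of $B$ contain $W^{2,2}(U)$. Then $K(\epsilon)\asymp\log^2(1/\epsilon)$ as $\epsilon\to0$. If $f$ has the form \eqref{EqBinomial}, then $K(\epsilon)\sim\rho_T^{-2}\log^2(1/\epsilon)$. No smaller order suffices with any other coefficients $\varphi_\alpha$ that are independent of $W$, such as random neural networks.
\end{corollary}

For affine equations, in contrast, an order $\mathcal O(\log(1/\epsilon)/\log\log(1/\epsilon))$ is enough.

\section{Examples}\label{SecExamples}

\subsection{Scalar equations}
For $m=0$ the control problem can be solved by quadrature.

\begin{proposition}\label{PropScalar}
Let $m=0$ and $B=\sigma>0$. Let $\mathcal E>0$ be the solution of $\int_0^\infty(g(y)^2+\mathcal E)^{-1/2}dy=T$. Then
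\[
\sigma^2\rho_T^2=2\int_0^\infty\Big(\sqrt{g(y)^2+\mathcal E}-g(y)\Big)dy-\mathcal ET .
\]
In particular, for $dX_t=-X_t^3dt+\sigma dW_t$ and any deterministic initial value,
\[
\lim_{K\to\infty}\frac{\log\eps_K(T)}{\sqrt K}=-\frac1{\sqrt2\,\sigma T}\left(\int_0^\infty\frac{dy}{\sqrt{1+y^6}}\right)^{3/2}\approx-\frac{1.174}{\sigma T}.
\]
\end{proposition}

\subsection{The $\Phi^4_1$ equation}
In the last example the exponent tends to zero as $T\to\infty$. A mass term prevents this.

\begin{proposition}\label{PropPhi}
Let $m=1$, $B=\sigma\operatorname{id}_H$ and $f(x)=-ax-x^3$ with $a,\sigma>0$. Then $\rho_T$ decreases to $\Lambda/\sigma$ as $T\to\infty$, where
\[
\Lambda:=\min_{y\in W^{1,2}(U)\setminus\{0\}}\frac{\int_U(y'^2+ay^2)\,du}{\big(\int_Uy^4\,du\big)^{1/2}} .
\]
\end{proposition}

\section{Proofs}\label{SecProofs}

\subsection{Auxiliary results}
We write $\rho:=\rho_T$ and fix $q>1+m/2$. By standard heat kernel estimates and maximal $L^2$-regularity, $G$ is bounded from $L^q$ to $E$, from $L^\infty$ to the H\"older space $C^{1/2}([0,T]\times U)$, and from $\cH$ to $W^{1,2}([0,T];H)\cap L^2([0,T];W^{2,2}(U))$.

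Since $\Gamma h=\E[ZW(h)]$, the range of $\Gamma$ is the Cameron--Martin space of $Z$. Hence $\Gamma:\cH\to E$ is compact, and the support of the law of $Z$ is the closure of $\Gamma\cH$ (see \cite[Chapter~3]{Bogachev}). By Assumption~\ref{Ass}, $\Gamma\cH$ contains every trigonometric polynomial whose coefficients are $C^1$ in time and vanish at $t=0$. So the support of $Y$ is $\{z\in E:z(0)=\chi_0\}$. It follows that for every real $z\in L^\infty([0,T]\times U)$ and $\delta>0$,
\begin{equation}\label{EqSupport}
\PP\big[\,\|Y-z\|_{L^q}<\delta,\ \|Y\|<\|z\|+\|\chi_0\|+1\,\big]>0 .
\end{equation}

\begin{lemma}\label{Lemg}
The function $g$ is well-defined and locally Lipschitz. There are $\kappa\in\R$ and a locally bounded Borel function $x_*:[0,\infty)\to\R$ such that $g(y)=\Im f(x_*(y)+\ii y)$ and, as $y\to\infty$,
\[
x_*(y)=\kappa y+o(y),\qquad f(x_*(y)+\ii y)=c_*(\kappa+\ii)y^p+o(y^p).
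\]
\end{lemma}

\begin{proof}
The quotient $\Im f(x+\ii y)/y$ is a polynomial in $(x,y)$ of total degree $p-1$ that contains the term $-cpx^{p-1}$. So it attains its maximum over $x$, and its critical points in $x$ are $\mathcal O(1+y)$. This gives the first claim. Let $x_*(y)$ be the largest maximizer. This function is semialgebraic, hence Borel, and $x_*(y)/y$ has a limit $\kappa$.

Since $y^{-p}f(y(s+\ii))\to-c(s+\ii)^p$ locally uniformly in $s$, the number $\kappa$ maximizes $-\Im(s+\ii)^p$ over $s\in\R$. The critical points are $s=\cot\vartheta_j$, where $\vartheta_j=j\pi/(p-1)$ and $1\le j\le p-2$. There $(s+\ii)^{p-1}=(-1)^j\sin(\vartheta_j)^{1-p}$. The maximum is attained for $j=1$, so every maximizer satisfies $-c(\kappa+\ii)^{p-1}=c_*$.
\end{proof}

We call an \emph{input} $z\in L^\infty([0,T]\times U;\C)$ \emph{admissible} if
\begin{equation}\label{EqComplex}
v=z+Gf(v)
\end{equation}
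has a bounded solution. This solution is unique by Gr\"onwall's inequality, and we denote it by $\Phi(z)$. Thus $X=\Phi(Y)$. If $z\in E_\C$ is not admissible, then its maximal local solution is unbounded.

\begin{lemma}\label{LemStable}
For every $M>0$ there are $\delta,C>0$ with the following property. If $z$ is admissible, $\|z\|,\|\tilde z\|,\|\Phi(z)\|\le M$ and $\|z-\tilde z\|_{L^q}\le\delta$, then $\tilde z$ is admissible and
\[
\|(\Phi(\tilde z)-\tilde z)-(\Phi(z)-z)\|\le C\|z-\tilde z\|_{L^q}.
\]
The same holds for real inputs with $g$ in place of $f$. Moreover, $\Phi$ is holomorphic on the open set of admissible inputs in $E_\C$.
\end{lemma}

\begin{proof}
Change the nonlinearity outside $\{|v|\le3M+1\}$ so that it becomes globally Lipschitz. For the modified equation, the estimate follows from Gr\"onwall's inequality and the boundedness of $G:L^q\to E$. If $C\delta\le1$, the modified solution is bounded by $3M+1$ and so solves the original equation. Holomorphy follows from the implicit function theorem, because the Volterra operator $w\mapsto w-G(f'(v)w)$ is invertible.
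\end{proof}

We use the maximum principle in the following form. If $d=-d_0+G\phi$ with a constant $d_0\ge0$ and $\phi\in\cH$, then
\begin{equation}\label{EqMax}
\phi\le Ld\ \text{ a.e.~on }\{d>0\}\quad\Longrightarrow\quad d\le0 .
\end{equation}
Indeed, testing the equation with $d^+$ gives $\frac{d}{dt}\|d^+\|_H^2\le2L\|d^+\|_H^2$. In particular, solutions of \eqref{EqControl} with $h\ge0$ are non-negative.

\begin{lemma}\label{LemTube}
We have $0<\rho<\infty$. For every $r\in(0,\rho)$ there are $\delta,C>0$ such that, with
\begin{equation}\label{EqO}
\mathcal O_{r,\delta}:=\{\Gamma h+e:\ \|h\|_\cH\le r,\ e\in E,\ \|e\|<\delta\},
\end{equation}
every input $z+\ii w$ with $z\in E$ and $w\in\mathcal O_{r,\delta}$ is admissible and $\|\Phi(z+\ii w)\|\le C(1+\|z\|)$.
\end{lemma}

\begin{proof}
Lemma~\ref{LemStable} for $g$ and the zero input gives $\rho>0$. For a constant control $h\equiv\lambda>0$, Jensen's inequality shows that the spatial mean $\langle y\rangle$ satisfies $\langle y\rangle'\ge\frac{c_*}2\langle y\rangle^p-C+\lambda\langle B1\rangle$. Here $\langle B1\rangle>0$, because $B\neq0$ preserves non-negativity. So $h$ is explosive for large $\lambda$, and $\rho<\infty$.

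The set $\{\Gamma h:h\ge0,\|h\|_\cH\le r\}$ is compact in $E$. By Lemma~\ref{LemStable}, the corresponding solutions of \eqref{EqControl} are bounded by some $M$. Let $L>0$ be a Lipschitz constant of $g$ on $[0,M+1]$, choose $\delta$ with $2\delta e^{LT}<1$, and put $\lambda(t):=\delta(2e^{Lt}-1)$.

Let $w=\Gamma h+e\in\mathcal O_{r,\delta}$, and let $\bar y$ solve \eqref{EqControl} with control $|h|$. Let $v=x+\ii y$ be the solution with input $z+\ii w$, on any interval $[0,T']$ on which it exists and $|y|\le M+1$. Then
\[
d:=y-e-\bar y-\lambda=-\delta+G\big(B(h-|h|)+\Im f(v)-g(\bar y)-\lambda'\big).
\]
On $\{d>0\}$ we have $y>\bar y\ge0$, and therefore
\[
\Im f(v)-g(\bar y)\le g(y)-g(\bar y)\le L(d+\delta+\lambda)=Ld+\lambda'.
\]
Since $B(h-|h|)\le0$, \eqref{EqMax} gives $d\le0$. Applying this also to the complex conjugate of $v$, we get $|y|\le M+2\delta e^{LT}<M+1$. By continuity, this bound holds as long as $v$ exists.

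Finally, choose $x_1>0$ such that $x\Re f(x+\ii y)\le0$ for $|x|\ge x_1$ and $|y|\le M+1$. Then \eqref{EqMax} for $d=\pm(x-z)-\|z\|-x_1$ yields $|x|\le2\|z\|+x_1$. Hence $v$ exists on $[0,T]$ and satisfies the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmUpper}}\label{SecUpper}
The next result extends Hille's estimate to infinitely many variables. Its proof uses only that $Z$ is a Gaussian vector of the first chaos with values in a separable Banach space and that $\Gamma h=\E[ZW(h)]$. So it also applies to $E=\cH=\R$ and $Z\sim\mathcal N(0,1)$.

\begin{proposition}\label{PropHille}
Let $r,\delta>0$, and let $F:E+\ii\mathcal O_{r,\delta}\to\C$ be holomorphic with $|F(z+\ii w)|\le(1+\|z\|)^p$. Then there is $C>0$, independent of $F$ and $K$, such that
\[
\E\big[|F(Z)-\Pi_KF(Z)|^2\big]^{1/2}\le C\exp\big(-r\sqrt K+CK^{1/4}\big).
\]
\end{proposition}

\begin{proof}
The set $\mathcal O_{r,\delta}$ is open, bounded, convex and symmetric. Its Minkowski functional $\mu$ satisfies $\mu(e)\le\|e\|/\delta$ and $\mu(\Gamma h)\le\|h\|_\cH/r$. Define a norm on $E_\C$ by $\nu(w):=\max_{|\lambda|=1}\mu(\Im(\lambda w))$. If $|\lambda|\nu(w)<1$, then the real and imaginary parts of $\lambda w$ both lie in $\mathcal O_{r,\delta}$. Cauchy's estimate for $\lambda\mapsto F(z+\lambda w)$ therefore gives
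\begin{equation}\label{EqCauchy}
|F^{(n)}(z)[w,\dots,w]|\le C\,n!\,\nu(w)^n(1+\|z\|)^p,\qquad z\in E,\ w\in E_\C,\ n\in\N .
\end{equation}

Let $(h_j)$ be an orthonormal basis of $\cH$, and let $\partial_j$ be the derivative in the direction $\Gamma h_j$. Let $(\zeta_j)$ be independent standard complex Gaussian variables, and put $w_N:=\sum_{j\le N}\zeta_j\Gamma h_j$. The monomials $\zeta^\beta$ are orthogonal with $\E|\zeta^\beta|^2=\beta!$. Hence
\begin{equation}\label{EqHS}
\sum_{j_1,\dots,j_n\le N}|\partial_{j_1}\cdots\partial_{j_n}F(z)|^2=\frac1{n!}\,\E\big|F^{(n)}(z)[w_N,\dots,w_N]\big|^2 .
\end{equation}
The variable $\nu(w_N)$ is a $(\sqrt2r)^{-1}$-Lipschitz function of $2N$ real standard Gaussian variables, and its mean is at most $\nu_0:=\sqrt2\,\E\|Z\|/\delta$. Gaussian concentration gives $\PP[\nu(w_N)>\nu_0+s]\le e^{-r^2s^2}$ for $s>0$. Thus, uniformly in $N$,
\begin{equation}\label{EqMoment}
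\E\big[\nu(w_N)^{2n}\big]\le\big(\nu_0+(n!)^{1/(2n)}/r\big)^{2n}\le n!\,r^{-2n}e^{C\sqrt n}.
\end{equation}

Let $F_k$ be the $k$-th chaos component of $F(Z)$. We use Gaussian integration by parts and Parseval's identity, followed by \eqref{EqCauchy}--\eqref{EqMoment}, to obtain
\[
\sum_{k\ge n}\frac{k!}{(k-n)!}\E|F_k|^2=\sum_{j_1,\dots,j_n}\E|\partial_{j_1}\cdots\partial_{j_n}F(Z)|^2\le C(n!)^2r^{-2n}e^{C\sqrt n}.
\]
For large $K$, take $n:=\lfloor r\sqrt K\rfloor$. Then $k!/(k-n)!\ge(K-n)^n\ge K^n/C$ for all $k>K$. Moreover, $(n!)^2\le e^2n(n/e)^{2n}\le e^2n\,r^{2n}K^ne^{-2n}$. So $\sum_{k>K}\E|F_k|^2\le Cn\,e^{-2n+C\sqrt n}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
Choose a positive $r'\in(r,\rho)$. By Lemma~\ref{LemTube}, Proposition~\ref{PropHille} applies with $r'$ to a fixed multiple of $F(z):=\Phi(S_\cdot\chi_0+z)(t,u)$, for every $(t,u)\in[0,T]\times U$. It remains to integrate the squared bound over $u$.
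\end{proof}

\subsection{Blow-up with positive probability}
A single complex solution of \eqref{EqComplex} cannot be bounded in terms of its input. For a holomorphic family, the situation is different.

\begin{proposition}\label{PropFamily}
For $0<r_0<r_1<r_2$ there is $C>0$ with the following property. Let $T'\in(0,T]$. Let $z$ and $v$ be holomorphic maps from a neighborhood of $\{|\zeta|\le r_2\}$ to $C^0([0,T']\times U;\C)$ with $v(\zeta)=z(\zeta)+Gf(v(\zeta))$. Then
\[
\max_{|\zeta|\le r_1}\|v(\zeta)\|\le CA,\qquad\text{where}\quad A:=1+\max_{|\zeta|\le r_0}\|v(\zeta)\|+\max_{|\zeta|\le r_2}\|z(\zeta)\| .
\]
\end{proposition}

\begin{proof}
Suppose that $\max_{|\zeta|\le r_1}\|v\|/A\to\infty$ along a sequence of such triples $(T',z,v)$. We suppress the index, and $o(1)$ refers to this sequence.

We first rescale. Let $N\to\infty$ so slowly that $(1-r_1/r_2)^N\max_{|\zeta|\le r_1}\|v\|/A\to\infty$. Let $\zeta_0$ maximize $(r_2-|\zeta|)^N\|v(\zeta)\|$ over $|\zeta|\le r_2$, and put $M:=\|v(\zeta_0)\|$ and $d:=r_2-|\zeta_0|>0$. Then $M/A\to\infty$, so eventually $|\zeta_0|>r_0$. For $s\in\C$, let $\zeta(s):=\zeta_0+s\frac dN\frac{\zeta_0}{|\zeta_0|}$. Locally uniformly in $s$, we have $|\zeta(s)|=|\zeta_0|+\frac dN(\Re s+o(1))$, and hence by maximality
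\[
\|v(\zeta(s))\|\le M\Big(1-\frac{\Re s+o(1)}N\Big)^{-N}=Me^{\Re s+o(1)} .
\]
So the holomorphic maps $s\mapsto e^{-s}v(\zeta(s))/M$ are bounded by $2$ on discs whose radii tend to infinity. By Cauchy's estimate, their derivatives tend to zero locally uniformly. With $V:=v(\zeta_0)/M$, which has norm one, we obtain in the supremum norm and for each fixed $s$ that
\begin{equation}\label{EqWV}
v(\zeta(s))=M\big(e^sV+o(1)\big),\qquad f(v(\zeta(s)))=M^p\big(-ce^{ps}V^p+o(1)\big).
\end{equation}

Next, we insert this into the equation. Choose $(t,u)$ such that $\lambda:=V(t,u)$ has modulus one, and let $\tau_*:=M^{1-p}$. For $0\le\tau\le\min(\tau_*,t)$, every member of the family satisfies
\[
v(t)-S_\tau v(t-\tau)=z(t)-S_\tau z(t-\tau)+\int_0^\tau S_\sigma f(v(t-\sigma))\,d\sigma .
\]
We evaluate at $u$, divide by $M$ and use \eqref{EqWV}. This gives $e^sD_1(\tau)=-ce^{ps}D_2(\tau)+o(1)$ uniformly in $\tau$, where
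\[
D_1(\tau):=\lambda-(S_\tau V(t-\tau))(u),\qquad D_2(\tau):=\frac1{\tau_*}\int_0^\tau\big(S_\sigma [V(t-\sigma)^p]\big)(u)\,d\sigma .
\]
Taking $s=0$ and $s=1$ shows that both $D_1$ and $D_2$ are $o(1)$, uniformly in $\tau$.

Since $\|V(0)\|\le A/M\to0$, the case $t\le\tau_*$ would give $|D_1(t)|\to1$. So eventually $t>\tau_*$. Let $\pi$ be the probability measure on $[0,T']\times U$ given by $\int\phi\,d\pi:=\tau_*^{-1}\int_0^{\tau_*}(S_\sigma\phi(t-\sigma))(u)\,d\sigma$. From $D_1=o(1)$ we get $\int V\,d\pi=\lambda+o(1)$. As $|V|\le1=|\lambda|$, it follows that
\[
\int|V-\lambda|^2d\pi\le2-2\Re\Big(\bar\lambda\int V\,d\pi\Big)=o(1).
\]
Hence $D_2(\tau_*)=\int V^pd\pi=\lambda^p+o(1)$. This contradicts $D_2=o(1)$.
\end{proof}

\begin{proposition}\label{PropBlow}
For every $r>\rho$ there is a unit vector $h\in\cH$ for which the following statement is false: almost surely, $Y+\zeta\Gamma h$ is admissible on $[0,T']$ for all $|\zeta|<r$ and all $T'<T$. Moreover, $\rho_{T'}\downarrow\rho_T$ as $T'\uparrow T$.
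\end{proposition}

\begin{proof}
Choose a unit vector $h\ge0$ such that $\lambda h$ is explosive for some $\lambda\in(0,r)$. By Lemma~\ref{LemStable} there is a least such value $\lambda_*\in[\rho,r)$, and the solutions $y_\lambda\ge0$ of \eqref{EqControl} with control $\lambda h$ satisfy $\|y_\lambda\|\to\infty$ as $\lambda\uparrow\lambda_*$. Put
\[
v_\lambda:=x_*(y_\lambda)+\ii y_\lambda,\qquad z_\lambda:=x_*(y_\lambda)-G\Re f(v_\lambda).
\]
Then $z_\lambda$ is real and bounded, and $v_\lambda=\Phi(z_\lambda+\ii\lambda\Gamma h)$. We can write
\[
z_\lambda=\kappa\lambda\Gamma h+\big(x_*(y_\lambda)-\kappa y_\lambda\big)-G\big(\Re f(v_\lambda)-\kappa g(y_\lambda)\big).
\]
By Lemma~\ref{Lemg}, for every $\epsilon>0$ we have $|x_*(y_\lambda)-\kappa y_\lambda|\le\epsilon y_\lambda+C_\epsilon$ and $|\Re f(v_\lambda)-\kappa g(y_\lambda)|\le\epsilon g(y_\lambda)+C_\epsilon$. Since $G$ is positive and $Gg(y_\lambda)\le y_\lambda$, this yields
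\begin{equation}\label{EqSmallInput}
\|z_\lambda\|=o(\|y_\lambda\|)\qquad\text{as }\lambda\uparrow\lambda_* .
\end{equation}

Suppose that the statement were true. We apply Proposition~\ref{PropFamily} with $r_0=\rho/2$, $r_1=\lambda_*$ and $r_2\in(\lambda_*,r)$, and use Lemma~\ref{LemTube} on the smallest disc. This gives a deterministic $C$ such that, almost surely, the solution with input $Y+\ii\lambda\Gamma h$ is bounded on $[0,T)$ by $C(1+\|Y\|)$ for all $\lambda\in(0,\lambda_*)$.

On the other hand, fix $\lambda\in(0,\lambda_*)$. By \eqref{EqSupport} and Lemma~\ref{LemStable}, with positive probability we have both $\|Y\|<\|z_\lambda\|+\|\chi_0\|+1$ and $\|\Im\Phi(Y+\ii\lambda\Gamma h)-y_\lambda\|\le1$. Hence $\|y_\lambda\|\le C(1+\|z_\lambda\|)$ with $C$ independent of $\lambda$. This contradicts \eqref{EqSmallInput}.

Finally, $\rho_{T'}$ is non-increasing in $T'$. If $r:=\lim_{T'\uparrow T}\rho_{T'}$ were larger than $\rho$, then Lemma~\ref{LemTube} on $[0,T']$ would make the statement true for every unit vector $h$.
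\end{proof}

\subsection{Proof of Theorem~\ref{ThmSharp}}
In this section we write $\eta:=|\Im\zeta|$ and $\theta:=1/(2m+3)$. We will use the bound
\begin{equation}\label{EqHermite}
|\he_n(\zeta)|\le(e^2n)^{1/4}\exp\big((\Re\zeta)^2/4+\eta\sqrt n\big),\qquad n\ge1 .
\end{equation}
It follows from Cauchy's estimate for $e^{\zeta s-s^2/2}=\sum_n\he_n(\zeta)s^n/\sqrt{n!}$ on the circle $|s|=\sqrt n$, where $\Re(\zeta s-s^2/2)\le(\Re\zeta)^2/4+\eta\sqrt n+n/2$.

\subsubsection{Expansion along one direction}

\begin{lemma}\label{LemDirection}
Let $h\in\cH$ be a unit vector. Almost surely, there are entire maps $Q_n:\C\to E_\C$ such that $\Phi(Y+\zeta\Gamma h)=\sum_{n\ge0}Q_n(\zeta)$ for $\eta<\rho$ and, locally uniformly in $\zeta\in\C$,
\begin{equation}\label{EqQ}
\|Q_n(\zeta)\|\le\bar\eps_{n-1}^{\,\theta}\,e^{(\eta-(1-\theta)\rho+o(1))\sqrt n}\le e^{(\eta-\rho+o(1))\sqrt n}.
\end{equation}
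\end{lemma}

\begin{proof}
Let $\xi:=W(h)$ and $\mathcal G:=\sigma(W(h'):h'\perp h)$. Then $Y^\perp:=Y-\xi\Gamma h$ is $\mathcal G$-measurable, and $\xi$ is independent of $\mathcal G$. So $c_n:=\E[X\he_n(\xi)\,|\,\mathcal G]$ is the $n$-th Hermite coefficient of $s\mapsto\Phi(Y^\perp+s\Gamma h)$.

The variable $c_n(t)\he_n(\xi)$ is the orthogonal projection of $X_t$ onto $\he_n(\xi)L^2(\Omega,\mathcal G,\PP;H)$. This space is orthogonal to the chaoses of order less than $n$. Thus $\E\|c_n(t)\|_H^2\le\eps_{n-1}(t)^2$ and $\E\|c_n\|_{L^1}\le C\bar\eps_{n-1}$. By the Borel--Cantelli lemma, almost surely $\|c_n\|_{L^1}\le n^2\bar\eps_{n-1}$ for all large $n$.

For $n\ge2$, $c_n$ is also the $n$-th Hermite coefficient of $s\mapsto Gf(\Phi(Y^\perp+s\Gamma h))$. By Lemma~\ref{LemTube}, this map is holomorphic with values in $C^{1/2}$, and it is $\mathcal O((1+|s|)^p)$ on each strip $|\Im s|\le r<\rho$. We compose it with the functionals of norm one on $C^{1/2}$ and apply the one-dimensional case of Proposition~\ref{PropHille}. This gives $\|c_n\|_{C^{1/2}}\le e^{-(\rho-o(1))\sqrt n}$.

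Next, we have $\|\phi\|\le C\|\phi\|_{L^1}^\theta\|\phi\|_{C^{1/2}}^{1-\theta}$, because $|\phi|\ge\|\phi\|/2$ on a ball of radius comparable to $(\|\phi\|/\|\phi\|_{C^{1/2}})^2$. Together with \eqref{EqHermite} and Theorem~\ref{ThmUpper}, this proves \eqref{EqQ} for $Q_n(\zeta):=c_n\he_n(\xi+\zeta)$. The series converges locally uniformly for $\eta<\rho$. Its sum agrees with $\Phi(Y+\zeta\Gamma h)$ on $\R$, and hence on the whole strip.
\end{proof}

Both parts of the theorem are proved by contradiction. Suppose that
\begin{equation}\label{EqContra}
\bar\eps_K\le e^{-r\sqrt K}\quad\text{for some }r>\rho\text{ and all $K$ in an infinite set }\mathcal K\subseteq\N,
\end{equation}
and put $r':=\theta r+(1-\theta)\rho>\rho$. In the situation of Lemma~\ref{LemDirection}, define
\[
v(\zeta):=\Phi(Y+\zeta\Gamma h),\qquad P_K:=\sum_{n\le K}Q_n,\qquad R_K(\zeta):=P_K(\zeta)-Gf(P_K(\zeta))-Y-\zeta\Gamma h .
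\]
The residual $R_K$ is entire, and $P_K(\zeta)$ solves \eqref{EqComplex} with input $Y+\zeta\Gamma h+R_K(\zeta)$. We sum \eqref{EqQ} and use $\bar\eps_{n-1}\le\bar\eps_K$ for $n>K$. As $K\to\infty$ in $\mathcal K$, this gives, locally uniformly in the stated regions,
\begin{equation}\label{EqP}
\begin{aligned}
\log\|P_K\|&\le\big((\eta-\rho)^++o(1)\big)\sqrt K&&\text{on }\C,\\
\log\|v-P_K\|&\le(\eta-\rho+o(1))\sqrt K&&\text{for }\eta<\rho,\\
\log\|v-P_K\|&\le(\eta-r'+o(1))\sqrt K&&\text{for }\eta<(1-\theta)\rho .
\end{aligned}
\end{equation}

We need two classical facts. Let $F_j$ be Banach space-valued holomorphic maps, each compact subset of a given domain being in the domain of $F_j$ for large $j$. Let $K_j\to\infty$, and assume that $K_j^{-1/2}\log\|F_j\|$ is locally uniformly bounded above. We call the upper semicontinuous regularization $\psi$ of $\limsup_jK_j^{-1/2}\log\|F_j\|$ the \emph{indicator} of $(F_j)$. It is subharmonic or identically $-\infty$ (see \cite[Section~3.4]{Ransford}). By Hartogs' lemma \cite[Theorem~1.6.13]{Hormander}, $F_j\to0$ locally uniformly on the open set $\{\psi<0\}$.

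\subsubsection{General polynomials}

\begin{proof}[Proof of Theorem~\ref{ThmSharp}~\ref{Sharp1}]
The limit superior is at most $-\rho$ by Theorem~\ref{ThmUpper}. If it were smaller, then \eqref{EqContra} would hold for all large $K$. By \eqref{EqQ}, for every unit vector $h$ the series $\sum_nQ_n$ would almost surely converge locally uniformly for $\eta<r'$. By the identity theorem, its sum would solve \eqref{EqComplex} with input $Y+\zeta\Gamma h$. This contradicts Proposition~\ref{PropBlow}.

For the limit inferior, suppose that \eqref{EqContra} holds with $r>C_{p,m}\rho$, which means $r'>p\rho$. Fix a unit vector $h$, and let $\psi$ be the indicator of $(R_K)_{K\in\mathcal K}$. Since $\|R_K\|\le C(1+|\zeta|+\|P_K\|^p)$, we have $\psi\le p\eta$ on $\C$. On compact subsets of $\{\eta<\rho\}$ we have $\|R_K\|\le C\|v-P_K\|$, so $\psi\le\eta-r'$ near $\R$. The Phragm\'en--Lindel\"of principle for $\psi-p\eta$ in the two half-planes gives $\psi\le p\eta-r'$.

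Hence $R_K\to0$ locally uniformly on $\{|\zeta|<r'/p\}$. Moreover, the $P_K$ are uniformly bounded on $\{|\zeta|\le\rho/2\}$. By Proposition~\ref{PropFamily}, they are locally uniformly bounded on $\{|\zeta|<r'/p\}$. By Lemma~\ref{LemStable}, $Y+\zeta\Gamma h$ is then almost surely admissible on this whole disc. Since $r'/p>\rho$ and $h$ was arbitrary, this contradicts Proposition~\ref{PropBlow}.
\end{proof}

\subsubsection{Drifts of the form \eqref{EqBinomial}}
Let $n:=p-1$ and $z_0(t):=x_0-a_0t$. Then $x_0+w$ solves \eqref{EqComplex} with input $z_0+\zeta\Gamma h$ if and only if
\begin{equation}\label{Eqw}
w=\zeta\Gamma h+G(a_1w-cw^p).
\end{equation}
For non-negative $h$, blow-up in \eqref{Eqw} is confined to finitely many rays in the $\zeta$-plane.

\begin{lemma}\label{LemPetal}
Let $h\in\cH$ be non-negative, let $\zeta^n\notin\R$, and put $N(\zeta):=|\Im\zeta^{-n}|^{-1/n}$. Then \eqref{Eqw} has a solution with $\|w\|\le e^{|a_1|T}N(\zeta)\|\Gamma h\|$.
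\end{lemma}

\begin{proof}
Let $\Sigma$ be the component of $\{w\in\C:w^n\notin\R\}$ that contains $\zeta$. It is a sector of angle $\pi/n$. On $\Sigma$ we have $N(se^{\ii\vartheta})=s\phi(\vartheta)$ with $\phi(\vartheta)=|\sin n\vartheta|^{-1/n}\ge1$. Since $\phi''>0$, the function $N$ is convex on $\Sigma$. So
\[
\mathcal C:=\{(w,\lambda)\in\Sigma\times\R:N(w)\le\lambda\}\cup\big(\{0\}\times[0,\infty)\big)
\]
is a closed convex cone in $\R^3$. It is invariant under the flow of $\mathbf F(w,\lambda):=(-cw^p,0)$, because $\frac{d}{dt}w^{-n}=nc$ is real along this flow.

Let $\lambda\in E$ solve $\lambda=N(\zeta)\Gamma h+G(a_1\lambda)$. On any compact interval on which the local solution $w$ exists, $\mathbf w:=(w,\lambda)$ satisfies
\[
\partial_t\mathbf w=\Delta\mathbf w+a_1\mathbf w+\mathbf F(\mathbf w)+(Bh)\,(\zeta,N(\zeta)),\qquad\mathbf w(0)=0 .
\]
Let $\pi$ be the nearest-point projection onto $\mathcal C$, and let $\mathbf d:=\mathbf w-\pi\mathbf w$. The map $\operatorname{id}-\pi$ is monotone and Lipschitz, so $\int_U\mathbf d\cdot\Delta\mathbf w\,du\le0$. As $\mathcal C$ is a cone, $\mathbf d\cdot\mathbf w=|\mathbf d|^2$ and $\mathbf d\cdot(\zeta,N(\zeta))\le0$. Invariance gives $\mathbf d\cdot\mathbf F(\pi\mathbf w)\le0$, and hence $\mathbf d\cdot\mathbf F(\mathbf w)\le C|\mathbf d|^2$. Since $Bh\ge0$, we obtain
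\[
\frac12\frac d{dt}\int_U|\mathbf d|^2du=\int_U\mathbf d\cdot\partial_t\mathbf w\,du\le C\int_U|\mathbf d|^2du .
\]
Thus $\mathbf d=0$. So $|w|\le\lambda\le e^{|a_1|T}N(\zeta)\|\Gamma h\|$, and $w$ exists on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSharp}~\ref{Sharp2}]
It suffices to show that \eqref{EqContra} is impossible. Let $\omega:=e^{\ii\pi/n}$ and $\zeta_*:=\rho\,\omega/\sin(\pi/n)$, so that $\Im\zeta_*=\rho$. Consider the slit sector
\[
D:=\{0<\arg\zeta<2\pi/n\}\setminus\{s\zeta_*:s\ge1\}.
\]

\emph{Step 1: a diagonal sequence.} Choose unit vectors $h_j\ge0$ and numbers $\rho_j\to\rho$ such that $\rho_jh_j$ is explosive. By \eqref{EqSupport}, there are realizations $z_j$ of $Y$ such that $\sup_j\|z_j\|<\infty$, $\|z_j-z_0\|_{L^q}\to0$, and Lemma~\ref{LemDirection} holds for $(z_j,h_j)$. Then choose $K_j\in\mathcal K$ with $K_j\ge j$ so large that the terms $o(1)$ in \eqref{EqP} for $(z_j,h_j)$ are at most $1/j$ on the $j$-th sets of fixed compact exhaustions of the three regions. We write $v_j,P_j,R_j$ for the corresponding maps. They satisfy \eqref{EqP} with $K=K_j$ as $j\to\infty$.

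Every $\zeta\in D$ satisfies $\zeta^n\notin\R$ or $\eta<\rho$. By Lemmas~\ref{LemPetal} and~\ref{LemTube}, the maps $\zeta\mapsto\Phi(z_0+\zeta\Gamma h_j)$ are therefore locally bounded on $D$, uniformly in $j$. By Lemma~\ref{LemStable}, on each compact subset of $D$ the maps $v_j(\zeta)=\Phi(z_j+\zeta\Gamma h_j)$ are defined, holomorphic and uniformly bounded for large $j$.

\emph{Step 2: overconvergence.} Let $\varphi$ be the indicator of $(v_j-P_j)$ on $D$. By \eqref{EqP} and Step~1, the subharmonic function $\varphi-(\eta-\rho)$ is at most $0$ on $D$, and at most $\rho-r'<0$ near the real axis. As $D$ is connected, it is negative on all of $D$.

The map $\tau\mapsto\zeta_*(1-\tau^2)$ sends a small half-disc $\{\Re\tau>0,\,|\tau|<\tau_0\}$ into $D$. By Hopf's lemma at $\tau=0$, there is $b>0$ such that $\varphi-(\eta-\rho)\le-b|\tau|$ at $\zeta_*(1-\tau^2)$ for small $\tau$ with $|\arg\tau|\le\pi/4$. Hence, for small $s>0$,
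\begin{equation}\label{EqHopf}
\varphi\big(\zeta_*(1-se^{\ii\vartheta})\big)\le-b\sqrt s+|\zeta_*|s<0,\qquad|\vartheta|\le\pi/2 .
\end{equation}

\emph{Step 3: the residual is small across the slit.} Let $\psi$ be the indicator of $(R_j)$ on $\C$. The first line of \eqref{EqP} gives $\psi\le p(\eta-\rho)^+$. On compact subsets of $\{\varphi<0\}$ we have $v_j-P_j\to0$, and therefore $\|R_j\|\le C\|v_j-P_j\|$. So $\psi\le\varphi$ on $\{\varphi<0\}$. The sub-mean value inequality and \eqref{EqHopf} now yield, for small $s$,
\[
\psi(\zeta_*)\le\frac1{2\pi}\int_{-\pi}^\pi\psi\big(\zeta_*(1-se^{\ii\vartheta})\big)d\vartheta\le-\frac b2\sqrt s+p|\zeta_*|s<0 .
\]
Consequently $R_j\to0$ uniformly on $\{|\zeta-\zeta_*|\le4\epsilon\}$ for some $\epsilon\in(0,\rho)$.

\emph{Step 4: conclusion.} We apply Proposition~\ref{PropFamily} to $P_j$ on the discs with center $\zeta_*-\ii\epsilon$ and radii $\epsilon/2$, $2\epsilon$ and $3\epsilon$. The smallest disc lies in $\{\eta<\rho\}$, so the $P_j$ are uniformly bounded on it by \eqref{EqP} and Lemma~\ref{LemTube}. The inputs are uniformly bounded on the largest disc by Step~3. Hence $P_j(\zeta_j)$ stays bounded, where $\zeta_j:=(\rho_j/\rho)\zeta_*\to\zeta_*$.

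Now $P_j(\zeta_j)$ is the solution with input $z_j+\zeta_j\Gamma h_j+R_j(\zeta_j)$. By Lemma~\ref{LemStable}, the input $z_0+\zeta_j\Gamma h_j$ is admissible for large $j$. Let $w$ be the corresponding solution of \eqref{Eqw}. Since $\omega^n=-1$, the function $y:=\sin(\pi/n)\,\bar\omega w$ solves
\[
y=\rho_j\Gamma h_j+G(a_1y+c_*y^p),
\]
and it is real by uniqueness. So $\rho_jh_j$ is not explosive, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmTerminal} and Corollary~\ref{CorNN}}\label{SecTerminal}

\begin{proof}[Proof of Theorem~\ref{ThmTerminal}]
We write $X^\chi$ and $\eps_K(t;\chi)$ when the initial value is $\chi\in C^0(U)$. Fix $s\in(0,T)$, and choose $M$ such that $\mathcal A:=\{\|X\|\le M\}$ has probability at least $1/2$. We claim that
\begin{equation}\label{EqHarnack}
\E[1_{\mathcal A}F(X_s)]^2\le C\,\E[F(X^\chi_s)^2]\qquad\text{for all Borel }F\ge0\text{ and all }\|\chi\|\le M .
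\end{equation}
We use a coupling by change of measure, as in \cite{ATW}. Let $\phi$ equal $1$ on $[0,s/2]$ and decrease linearly to $0$ on $[s/2,s]$. Let $d$ solve
\[
\partial_td=\Delta d+d\int_0^1f'(X+\lambda\phi d)\,d\lambda,\qquad d(0)=\chi-\chi_0 .
\]
Since $f'$ is bounded above, the maximum principle shows that $d$ exists on $[0,s]$ and $\|d\|\le C$. The adapted process $X+\phi d$ starts at $\chi$, equals $X_s$ at time $s$, and solves \eqref{SPDE} with the additional drift $\phi'd$.

Let $\tau:=s\wedge\inf\{t:\|X_t\|>M\}$. Smoothing by the heat semigroup and maximal regularity give $\int_0^\tau\|\phi'(t)d(t)\|_{W^{2,2}}^2dt\le C$. By the closed graph theorem, the pseudo-inverse $B^{-1}:W^{2,2}(U)\to H$ is bounded. So $b_t:=1_{\{t\le\tau\}}B^{-1}(\phi'(t)d(t))$ satisfies $\int_0^s\|b_t\|_H^2dt\le C$ with a deterministic constant. By Girsanov's theorem, $W+\int_0^\cdot b_t\,dt$ is a cylindrical Brownian motion under an equivalent measure $\mathbb Q$ with $\E[d\PP/d\mathbb Q]\le C$. On $\mathcal A$, the solution that starts at $\chi$ and is driven by this noise equals $X_s$ at time $s$. The Cauchy--Schwarz inequality now gives \eqref{EqHarnack}.

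Let $t\le T-s$. Conditionally on the noise up to time $T-t$, the variable $\Pi_KX_T$ has chaos order at most $K$ in the later increments. By the Markov property, $\E[\eps_K(t;X_{T-t})^2]\le\eps_K(T)^2$. We apply \eqref{EqHarnack} to $F=\eps_K(t;\cdot)$ and integrate over $\{\|\chi\|\le M\}$ with respect to the law of $X_{T-t-s}$. This gives
\[
\E[1_{\mathcal A}\,\eps_K(t;X_s)]^2\le2C\,\E[\eps_K(t;X_{T-t})^2]\le2C\,\eps_K(T)^2 .
\]
We take square roots, integrate over $t$ and use the Borel--Cantelli lemma. This produces $\chi\in C^0(U)$ with
\[
\int_0^{T-s}\eps_K(t;\chi)\,dt\le K^2\eps_K(T)\qquad\text{for all large }K .
\]
Theorem~\ref{ThmSharp}, with initial value $\chi$ and horizon $T-s$, now yields all the claimed lower bounds with $\rho_{T-s}$ in place of $\rho_T$. We let $s\to0$ and use Proposition~\ref{PropBlow}. The upper bound is Theorem~\ref{ThmUpper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorNN}]
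By orthogonality, the left-hand side of \eqref{EqNN} is at least $\eps_K(T)$. For random coefficients this follows after conditioning on them. Conversely, $\mathcal J_{I,J,K}$ increases to $\{|\alpha|\le K\}$ as $I,J\to\infty$, and $\mathcal{NN}$ is dense in $H$ by \cite{LLPS}. So $K(\epsilon)=\min\{K:\eps_K(T)<\epsilon\}$, and Theorem~\ref{ThmTerminal} applies.
\end{proof}

\subsection{Proof of the results in Section~\ref{SecExamples}}

\begin{proof}[Proof of Proposition~\ref{PropScalar}]
The integral that defines $\mathcal E$ decreases continuously from $\infty$ to $0$, because $g(0)=0$, $g$ is locally Lipschitz and $g(y)\sim c_*y^p$. Along a solution of \eqref{EqControl},
\[
\sigma^2h^2=(\dot y-g(y))^2=\Big(\dot y-\sqrt{g(y)^2+\mathcal E}\Big)^2+2\dot y\Big(\sqrt{g(y)^2+\mathcal E}-g(y)\Big)-\mathcal E .
\]
Integrating up to the blow-up time, which is at most $T$, gives the lower bound for $\rho_T$. Equality holds for $\dot y=\sqrt{g(y)^2+\mathcal E}$, which blows up at time $T$ and has a bounded non-negative control.

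For $g(y)=y^3$, put $I:=\int_0^\infty(1+y^6)^{-1/2}dy$. Integration by parts gives $\int_0^\infty(\sqrt{1+y^6}-y^3)dy=3I/4$. By scaling, $T=I\mathcal E^{-1/3}$ and $\sigma^2\rho_T^2=\frac12I\mathcal E^{2/3}=I^3/(2T^2)$. Now apply Theorem~\ref{ThmTerminal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropPhi}]
We follow the usual computation of the quasi-potential of a gradient system (see \cite{FJL}). Let $Q(y):=\int_U(y'^2+ay^2)du$ and $\mathcal V(y):=\frac12Q(y)-\frac14\int_Uy^4du$. Then \eqref{EqControl} reads $\sigma h=\partial_ty+\nabla\mathcal V(y)$. If $y$ blows up, then $Q(y(t))=\Lambda^2$ at some earlier time $t$. Hence
\[
\sigma^2\|h\|_\cH^2\ge4\int_0^t\langle\partial_sy,\nabla\mathcal V(y)\rangle_H\,ds=4\mathcal V(y(t))\ge2Q(y(t))-\frac{Q(y(t))^2}{\Lambda^2}=\Lambda^2 .
\]

Conversely, let $\phi>0$ be a minimizer for $\Lambda$, scaled so that $\phi''-a\phi+\phi^3=0$. Then $\max_{\lambda\ge0}\mathcal V(\lambda\phi)=\Lambda^2/4$. Consider the uncontrolled solution that starts at $\lambda\phi$. We compare it with $\vartheta(t)\phi$, where $\vartheta'=(\vartheta^3-\vartheta)\min\phi^2$ and $\vartheta(0)=\lambda$. For $\lambda>1$ this shows that it blows up. For $\lambda\in(0,1)$ it tends to zero uniformly, and hence in $W^{2,2}(U)$ by parabolic smoothing.

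Fix $\lambda<1$ close to $1$. In unit time, we move linearly from $0$ to a late point of the decaying trajectory. We then follow this trajectory backwards to $\lambda\phi$, which contributes at most $4\mathcal V(\lambda\phi)\le\Lambda^2$ to $\sigma^2\|h\|_\cH^2$. Next we move linearly to $\lambda^{-1}\phi$ in unit time and switch off the control. The two linear pieces have arbitrarily small cost. By comparison, $|h|$ is explosive for a sufficiently large horizon. Since $\rho_T$ is non-increasing in $T$, the claim follows.
\end{proof}

\end{document}
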